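# Training Adaptive Threshold Elements in a Weight Interval of Optimal Order

Claude

*Autonomous unpublished manuscript*

A randomized error correction algorithm is given for a stored set of $m$ patterns with $N$ components in $[-1,1]$, which some weights in $[-1,1]$ separate with margin $\delta_1$. It finds separating integer weights of size at most $\lceil CD/\delta_1\rceil$, where $C$ is an absolute constant, $D=\sqrt m$ for $m\le N$, and $D=\min\{N,\sqrt{N\ln(em/N)}\}$ otherwise. Training uses the bounded weight registers, three further bits per weight and a fixed number of scalar registers. The expected number of corrections is $O(N^2/\delta_1^2)$. Unless $\delta_1$ is exponentially small in $\min(m,N)$, an interval of this order is necessary in the worst case even for the existence of a solution.

## 1. INTRODUCTION

A digital adaptive threshold element keeps each weight in a register with a finite range $[-w_g,w_g]$. The range has to accommodate both a solution and the training process that leads to it.

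Schoenborn and Stanke [18, Theorem 1 and Corollary 1] proved that error correction with clipped integer weights converges on integer patterns $y$ if

$$w_g>\frac{|y|^2_{\max}}{2\delta_1}.\tag{1}$$

For patterns with $N$ components $\pm1$ this bound is $N/(2\delta_1)$. Later work treats random rounding of the corrections, e.g. [7, 10, 11]. On the integer grid the error term of [10] is $\sqrt N|y|_{\max}/2$, and [11] gives estimates in terms of $\ell_1$-norms. For patterns with components $\pm1$ these quantities are again of order $N$. The method of [16] passes the rounding errors to a second array, the momentum of the optimizer.

Much smaller solutions exist. By Spencer's theorem [19] and the rounding argument of [13], a real weight vector can be rounded with an error $O(D)$ in all $m$ inner products. Polynomial algorithms for such problems are given in [2, 5, 9, 14, 17]. They operate on vectors of real coordinates. Training first and rounding afterwards by these methods therefore shortens only the final weights.

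Here the order $D/\delta_1$ is reached with three bits per weight beyond those of the final solution. I know of no earlier polynomial-time algorithm with this property. In contrast to [18], the algorithm is randomized and rereads stored patterns.

The second part fixes the model. The third part estimates the number of corrections and the space needed to record them. The sufficient interval is derived in the fourth part and the lower bound in the fifth. The sixth part compares the results with (1) for Boolean patterns.

## 2. PATTERN SPACE AND STORAGE MODEL

Two classes contain altogether $m$ patterns $x\in\mathbb R^n$. Put $N=n+1$ and fix $x_{n+1}>0$. The augmented patterns $y^1,\dots,y^m$ are $(x,x_{n+1})$ for the first class and $-(x,x_{n+1})$ for the second. A vector $w$ separates the classes if $w\cdot y>0$ for all patterns $y$. The Euclidean norm is denoted by $|\cdot|$.

**Definition 1** ([18]). The classes are *$\delta_1$-separable* if some real vector $u$ satisfies

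$$|u_i|\le1\ \text{ for all } i,\qquad u\cdot y\ge\delta_1>0\ \text{ for all } y.\tag{2}$$

**Definition 2.** An algorithm *works in the interval* $[-w_g,w_g]$ if it has read-only access to the patterns and its writable storage consists of

- $N$ integer registers with range $[-w_g,w_g]$,
- $3N$ further bits,
- a fixed number of scalar registers for indices, parameters and running sums.

Throughout, $w_g$ is a positive integer. The algorithms know $\delta_1$ but not $u$. For fixed-point data the scalar registers have logarithmic length, as shown at the end of part 4.

We put

$$M=\min(m,N),\qquad D=\min\Big\{N,\ \sqrt{M\ln(em/M)}\Big\}.\tag{3}$$

*Random rounding* of $w$ replaces each $w_i$ independently by $\lfloor w_i\rfloor$ or $\lceil w_i\rceil$ so that its mean is $w_i$. Each component then has variance at most $1/4$.

We use Hoeffding's inequality [8]: a sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/\sum c_i^2)$.

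## 3. CORRECTION STEPS AND THEIR TALLY

Let $Q$ be a product of $N$ closed intervals, and let $P$ clip each component to its interval. A component is *free* if its interval is not a single point. A *run* with start $a\in Q$, factor $\gamma$ and level $\tau$ begins with $t_1=\dots=t_m=0$ and uses the weights

$$w=P(v),\qquad v=a+\gamma\sum_{j=1}^m t_jy^j.\tag{4}$$

As long as some pattern has $w\cdot y^j<\tau$, any one such $j$ is chosen and $t_j$ is increased by 1. This is a *correction*. We call $(t_j)$ the *tally* and $\sum t_j$ its *total*.

Rule (4) is the dual form of error correction [1], with clipping applied after summation as in dual averaging [15]. The vectors $v$ and $w$ are never stored. A component $w_i$ is computed from $a_i$ and the tally whenever it is needed.

**Lemma 1.** Let $z\in Q$ satisfy $z\cdot y\ge\tau+\theta$ for all $y$, with $\theta>0$. Suppose that the free components of every pattern have squared length at most $\rho^2$, and take $\gamma=\theta/\rho^2$. Put

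$$V(v)=|v-z|^2-|v-P(v)|^2.$$

Then $V(v)\ge|P(v)-z|^2$, with equality for $v\in Q$. Every correction lowers $V$ by more than $\theta^2/\rho^2$.

*Proof.* The $i$th summand of $V$ equals $(w_i-z_i)^2+2(v_i-w_i)(w_i-z_i)$. The last product is nonnegative and vanishes for $v\in Q$. This gives the first statement.

As a function of $v_i$, the summand has derivative $2(w_i-z_i)$. This derivative has Lipschitz constant 2, and it vanishes if $i$ is not free. A correction with $y$ therefore changes $V$ by at most

$$2\gamma\,y\cdot(w-z)+\gamma^2\rho^2<-2\gamma\theta+\gamma^2\rho^2=-\theta^2/\rho^2.\qquad\blacksquare$$

There are $\binom{m+k}{m}$ tallies of total at most $k$. For an integer $q\ge1$ let $\kappa(q)$ be the least integer $k\ge1$ with $\ln\binom{m+k}{m}>q/16$. Then $\kappa$ is nondecreasing, and

$$\text{at most } e^{q/16}\text{ tallies have total less than }\kappa(q).\tag{5}$$

Define

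$$\varphi(q)=\begin{cases}\min\{q,\ 11\sqrt{q\ln(em/q)}\}&\text{for } q\le m,\\ 182\,m/\sqrt q&\text{for } q>m.\end{cases}$$

**Lemma 2.**

(a) A tally of total less than $\kappa(N)$ can be maintained in $N$ bits and a fixed number of counters.

(b) $\kappa(q)>q/(16\ln 2m)$ and $\kappa(q)\ge q^2/\varphi(q)^2$.

(c) If positive integers satisfy $q_0\le N$ and $q_{r+1}\le\frac34q_r$, then $\sum_r\varphi(q_r)\le1600D$.

*Proof.* (a) Keep the total $k$ in a counter. For $k\ge1$ let $A=\min(m,k)$ and $B=\max(m,k)$. The tally is determined by $A$ nonnegative integers with sum at most $B$. If $m\le k$, these are the $t_j$. Otherwise they are the successive differences, starting from 0, in the sorted list of the $k$ pattern indices.

Elias' prefix code [6] writes an integer $g\ge0$ in at most $1+2\log_2(1+g)$ bits. By concavity, the whole length is at most

$$A+2A\log_2\Big(1+\frac BA\Big)\le3A\log_2\Big(1+\frac BA\Big)\le3\log_2\binom{m+k}{m}<\frac N3 .$$

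For a correction, the new code is written into a second buffer while the old one is read. Both buffers fit into $N$ bits.

(b) Write $\kappa=\kappa(q)$ and $E=\ln\binom{m+\kappa}{m}$, so that $E>q/16$. The first assertion follows from $E\le\kappa\ln(m+1)$.

Let $q\le m$ and $\ell=\ln(em/q)\ge1$. Suppose that $\kappa\le q/(121\ell)$. Since $k\ln(2em/k)$ increases on $(0,m]$, we would have

$$E\le\kappa\ln\frac{2em}{\kappa}\le\frac{q}{121\ell}(\ell+\ln\ell+\ln242)\le\frac{1+\ln242}{121}\,q<\frac q{16}.$$

Hence $\kappa>q/(121\ell)$. Together with $\kappa\ge1$, this proves the second assertion for $q\le m$.

Let $q>m$ and $s=\kappa/m$. We use $\ln(2ex)\le2x^{1/3}$, which holds for all $x>0$. If $s\ge1$, then $E\le m\ln(2es)\le2ms^{1/3}$. If $s<1$, then $E\le ms\ln(2e/s)\le2ms^{2/3}\le 2ms^{1/3}$. In both cases $\kappa>q^3/(32^3m^2)$, and $32^3<182^2$.

(c) Put $\beta=\sqrt{3/4}$. Then $\sum_{j\ge0}\beta^j<7.5$, and by Cauchy's inequality $\sum_{j\ge0}\beta^j\sqrt{1+j}\le(1-\beta)^{-3/2}<21$.

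Terms with $q_r>m$ occur only if $m<N$, in which case $D=\sqrt m$. Summed from the smallest such $q_r$ upwards, they contribute at most $182\cdot7.5\sqrt m=1365D$.

Number the other terms by $j=0,1,\dots$. The $j$th has $q_r\le\beta^{2j}M$. Since $q\ln(em/q)$ increases on $(0,m]$, this term is at most

$$\min\Big\{\beta^{2j}N,\ 11\beta^j\sqrt{(1+j)M\ln(em/M)}\Big\}.$$

These terms contribute at most $231D$. $\blacksquare$

## 4. SUFFICIENT INTERVAL OF WEIGHTS

The main result also allows a prescribed separation gap $\delta$. Ordinary separation is the case $\delta=0$.

**Theorem 1.** Let the classes be $\delta_1$-separable, let all components of the augmented patterns lie in $[-1,1]$, and let $0\le\delta<\delta_1$. Suppose that

$$w_g\ge\frac{6400\,D}{\delta_1-\delta}.\tag{6}$$

Then a randomized algorithm working in the interval $[-w_g,w_g]$ stops with probability 1. Its result is an integer vector $w$ with $|w_i|\le w_g$ and $w\cdot y>\delta w_g$ for all patterns. The expected number of corrections is at most

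$$\Big(8+\frac{8192}{w_g^2}\Big)\frac{N^2}{(\delta_1-\delta)^2}.\tag{7}$$

The constants have not been optimized. The algorithm has two stages, both made of runs (4). The first finds a real solution in implicit form, and the second makes it integral.

**First stage.** Take $Q=[-w_g,w_g]^N$, a bound $\rho\ge|y|_{\max}$, a level $\tau$ and a number $\theta>0$. Put

$$\gamma=\theta/\rho^2,\qquad k=\lceil N\rho^2/(2\theta^2)\rceil .$$

Begin a run at $a=0$. Whenever the total reaches $k$, make a *transfer*: replace $a$ by a random rounding of $w$, clear the tally and continue. Stop when $w\cdot y\ge\tau$ for all patterns.

**Lemma 3.** Let $z\in Q$ satisfy $z\cdot y\ge\tau+\theta$ for all $y$, and let $\theta^2\ge N\rho^2/(2\kappa(N))$. Then the first stage works in the interval $[-w_g,w_g]$ and uses only $N$ of the further bits. Its expected number of corrections is at most $2\rho^2|z|^2/\theta^2$.

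*Proof.* The registers hold $a$. Since $k\le\kappa(N)$, Lemma 2(a) applies if the index of the $k$th correction is kept in a scalar register. The component $w_i$ depends on no register other than $a_i$. A transfer can therefore overwrite the registers one at a time.

Put $\sigma=\theta^2/\rho^2$ and

$$U=V(v)+\frac\sigma2\sum_jt_j .$$

This quantity is nonnegative and starts at $|z|^2$. By Lemma 1, a correction lowers it by at least $\sigma/2$.

Let $a'$ be the result of a transfer. Conditionally on the past,

$$\mathbb E\,V(a')=\mathbb E|a'-z|^2\le|w-z|^2+N/4\le V(v)+N/4 .$$

Clearing the tally removes $k\sigma/2\ge N/4$ from $U$, so a transfer does not increase $U$ in expectation. If $T$ is the number of corrections, it follows that $\frac\sigma2\,\mathbb E\min(T,l)\le|z|^2$ for every $l$. Now let $l\to\infty$. $\blacksquare$

**Second stage.** Suppose that the current vector $w$ satisfies $w\cdot y\ge\tau$ for all $y$ and has $q\ge1$ nonintegral components. A *round* with loss $\theta$ uses the box

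$$Q=\prod_i\big[\lfloor w_i\rfloor,\lceil w_i\rceil\big].$$

A *trial* chooses a vertex $a$ of $Q$ uniformly at random. It then carries out a run in $Q$ from $a$, with factor $\gamma=\theta/q$ and level $\tau-\theta$. The trial *succeeds* if its result $w'$ has at most $3q/4$ nonintegral components.

Trials are repeated until one succeeds. Then $w'$ replaces $w$, and $\tau-\theta$ replaces $\tau$. Rounds continue until all components are integral.

Fixing a fraction of the components in each round is the partial colouring method [3, 19]. Randomness plays a similar role in [5, 17], where a random linear function or the distance to a random point is optimized over a convex body. Dadush, Jiang and Reis [4] counted unordered sums of gradient steps in order to bound covering numbers. Below, such a count is applied directly to the output of a run, in the manner of a compression argument [12].

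**Lemma 4.** Let all pattern components lie in $[-1,1]$, and let $\theta\ge\varphi(q)$. Then every trial ends after fewer than $q^2/\theta^2\le\kappa(q)$ corrections, and it succeeds with probability at least $1/2$.

*Proof.* Apply Lemma 1 with $\rho^2=q$, taking for $z$ the vector $w$ at the beginning of the round. Since $V(a)\le q$, there are fewer than $q^2/\theta^2$ corrections. By Lemma 2(b), $q^2/\theta^2\le\kappa(q)$.

Now fix a tally, independently of $a$, and put $s=\gamma\sum t_jy^j$. A free component of $P(a+s)$ is nonintegral exactly when

$$\lfloor w_i\rfloor<a_i+s_i<\lfloor w_i\rfloor+1 .$$

This holds for at most one of the two possible values of $a_i$. The $q$ events are thus independent, and each has probability at most $1/2$. By Hoeffding's inequality, more than $3q/4$ of them occur with probability at most $e^{-q/8}$.

The tally produced by the run depends on $a$, but it is always one of those counted in (5). Summing over all of them bounds the probability of failure by $e^{q/16}e^{-q/8}=e^{-q/16}$.

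If $\kappa(q)\ge2$, then $e^{q/16}\ge m+1\ge2$, and the assertion follows. If $\kappa(q)=1$, no correction occurs, so $w'=a$ and the trial succeeds. $\blacksquare$

The fractional parts of $w$ enter only the proof and can be forgotten when a round begins. During the round, register $i$ holds $\lfloor w_i\rfloor$. One bit records whether $i$ is free, and one bit records $a_i-\lfloor w_i\rfloor$. The remaining $N$ bits hold the tally.

At the beginning of each round the registers and the first bits are overwritten component by component, and the old tally is then discarded. Thus the second stage also satisfies Definition 2.

*Proof of Theorem 1.* Put $\Lambda=w_g(\delta_1-\delta)/2$, so that $\Lambda\ge3200D$. Carry out the first stage with

$$\rho^2=N,\qquad\theta=\Lambda,\qquad\tau=\delta w_g+\Lambda .$$

The vector $z=w_gu$ from (2) satisfies $z\cdot y\ge\tau+\theta$. By Lemma 2, $\Lambda\ge\varphi(N)\ge N/\sqrt{\kappa(N)}$. Hence Lemma 3 applies and gives at most $8N^2/(\delta_1-\delta)^2$ corrections in expectation.

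In the second stage, let round $r$ begin with $q_r$ nonintegral components. Choose its loss $\theta_r$ so that

$$\psi_r\le\theta_r\le1.03\,\psi_r,\qquad\psi_r=\varphi(q_r)+\frac{\Lambda}{16}\sqrt{\frac{q_r}{N}} .\tag{8}$$

Since $q_{r+1}\le\frac34q_r$, Lemma 2(c) gives

$$\sum_r\theta_r\le1.03\Big(1600D+\frac{7.5\,\Lambda}{16}\Big)\le1.03\cdot\frac{31}{32}\,\Lambda<\Lambda .$$

The final level therefore exceeds $\delta w_g$. Every box lies in $[-w_g,w_g]^N$, so the final integer vector is as required.

A trial in round $r$ makes fewer than $256\,q_rN/\Lambda^2$ corrections. Given the past, the round needs at most two trials in expectation. As $q_r\le(3/4)^rN$, the expected number of corrections in the second stage is at most $2048N^2/\Lambda^2$. Adding the two stages gives (7). $\blacksquare$

A single random rounding may take the place of the second stage. This gives small constants and a bound that does not contain the dimension.

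**Theorem 2.** Let arbitrary real patterns satisfy (2), and let $0\le\delta<\delta_1$. If

$$w_g\ge\frac{4\,|y|_{\max}\sqrt{\ln2m}}{\delta_1-\delta},\tag{9}$$

then the conclusion of Theorem 1 holds with (7) replaced by $4|y|^2_{\max}|u|^2/(\delta_1-\delta)^2$.

*Proof.* Put $G=w_g(\delta_1-\delta)$. Use the first stage with $\rho=|y|_{\max}$, $\theta=3G/4$, $\tau=\delta w_g+G/4$ and $z=w_gu$. By Lemma 2(b),

$$\theta^2\ge9\rho^2\ln2m>N\rho^2/(2\kappa(N)).$$

Lemma 3 therefore gives the correction bound, with the factor $32/9<4$.

Round the resulting $w$ at random to $w'$. Record the choices in one bit per weight, and keep $a$ and the tally. By Hoeffding's inequality, each pattern has $w'\cdot y\le\tau-G/4$ with probability at most $\exp(-G^2/(8\rho^2))\le(2m)^{-2}$. So with probability at least $3/4$, all patterns satisfy $w'\cdot y>\delta w_g$. Repeat the rounding until they do, and write $w'$ into the registers. $\blacksquare$

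In the original pattern space the estimate takes the following form.

**Corollary 1.** Let the convex hulls of the two classes have distance $2\hat\Delta>0$, and take $x_{n+1}=|x|_{\max}$. The algorithm of Theorem 2 separates the classes if

$$w_g\ge6\sqrt{\ln2m}\;\frac{|x|_{\max}}{\hat\Delta}.\tag{10}$$

Its expected number of corrections is at most $16|x|^2_{\max}/\hat\Delta^2$.

*Proof.* Let $\nu\cdot x=\alpha$ be the middle hyperplane of the gap, with the unit vector $\nu$ pointing towards the first class. Then $|\alpha|\le|x|_{\max}$. The vector $u=(\nu,-\alpha/|x|_{\max})$ satisfies (2) with $\delta_1=\hat\Delta$, and $|u|^2\le2$. Also $|y|_{\max}=\sqrt2\,|x|_{\max}$. Apply Theorem 2 with $\delta=0$. $\blacksquare$

The corresponding interval in [18, Eq. (22)] is $\frac{\sqrt{27}}4|x|^2_{\max}/\hat\Delta$. It grows when the patterns are rescaled for a finer digitization, whereas (10) does not change. The correction bound is four times that of [18, Eq. (15)].

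It remains to account for the arithmetic. A component of $w$ is computed by one scan of the coded tally, in $O(N)$ operations. A search through all patterns thus takes $O(mN^2)$ operations. Apart from the corrections, there are $O(\log 2N)$ trials or final roundings in expectation. The expected running time is therefore polynomial in $m$, $N$ and the correction bound.

Suppose that the pattern components, $\delta$ and $\delta_1$ are fractions with a common denominator, and that this denominator and all numerators are at most $L$ in absolute value. The tolerance in (8) allows each $\theta_r$ to be a binary number with a fixed number of significant digits. Every scalar used is then a fraction with $O(\log(mNLw_g))$ bits.

## 5. NECESSARY INTERVAL OF WEIGHTS

The following bound concerns the existence of a solution, so it applies to every training method. It uses Hadamard matrices, the usual extremal examples for Spencer's theorem.

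**Theorem 3.** Let $M\ge4$ and $0<\delta_1\le D/600$. There are $\delta_1$-separable classes with at most $m$ augmented patterns in $[-1,1]^N$ such that every separating integer vector satisfies

$$\max_i|w_i|\ge\min\Big\{\frac{D}{600\,\delta_1},\ 2^{M/16}\Big\}.\tag{11}$$

*Proof.* Put

$$d_0=\lfloor M/4\rfloor,\qquad b=\min\big\{d_0,\ \lfloor\log_2(m/(2d_0))\rfloor\big\}\ge1 .$$

Let $h$ be the largest power of two not exceeding $d_0/b$, and put $d=bh$. Then $d_0\ge M/8$ and $M/16\le d\le d_0$.

If $b=d_0$, then $bd\ge M^2/128\ge D^2/128$. Otherwise $b\ge\frac12\log_2(2m/M)\ge\frac12\ln(em/M)$, and so $bd\ge D^2/32$. In both cases

$$D\le12\sqrt{bd}\le12d .\tag{12}$$

Let $H$ be a Hadamard matrix of order $h$ with rows $H_r$. Let $\Xi\subset\{\pm1\}^d$ consist of the vectors $(\pm H_r,\dots,\pm H_r)$ with $b$ blocks, for all $r$ and all choices of the $b$ signs. Then $\Xi=-\Xi$ and $|\Xi|\le h2^b\le m/2$. Consider the body

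$$\mathcal B=\{f\in\mathbb R^d:\ f\cdot\xi\le1\text{ for all }\xi\in\Xi\}.$$

Multiplication of each block by $H$ maps $\mathcal B$ onto a product of $h$ unit $\ell_1$-balls of dimension $b$. This map multiplies volumes by $h^{d/2}$. Hence

$$\operatorname{vol}\mathcal B=\Big(\frac{2^b}{b!}\Big)^hh^{-d/2}\le\Big(\frac{2e}{\sqrt{bd}}\Big)^d.\tag{13}$$

For each $p\in[-\frac12,\frac12]^d$ form a problem with the patterns

$$y=\big(\xi,\ \underbrace{c,\dots,c}_{d},\ 0,\dots,0,\ \pm1\big),\qquad c=\frac{\delta_1-p\cdot\xi}{d},\qquad\xi\in\Xi .$$

Both signs of the last component are taken, and the sign indicates the class. There is room for these components because $2d+1\le N$. There are at most $m$ patterns, and $|c|\le1$ by (12). The vector $u=(p,1,\dots,1,0,\dots,0)$ with $d$ ones gives $u\cdot y=\delta_1$ for all of them.

Suppose that each of these problems has a separating integer vector with components at most $K$ in absolute value, where $K$ is an integer smaller than the right side of (11). Necessarily $K\ge1$. For such a vector, let $w'$ consist of the first $d$ components, and let $\lambda$ be the mean of the next $d$. Averaging over the last sign of $y$ gives

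$$(w'-\lambda p)\cdot\xi+\lambda\delta_1>0\qquad\text{for all }\xi\in\Xi .$$

Adding the inequalities for $\xi$ and $-\xi$ shows that $\lambda>0$. Consequently $p\in w'/\lambda+\delta_1\mathcal B$.

There are at most $(3K)^d$ choices of $w'$ and $Kd$ choices of $\lambda$. The corresponding translates of $\delta_1\mathcal B$ cover a cube of volume 1, so (13) yields

$$1\le Kd\,\Big(\frac{6eK\delta_1}{\sqrt{bd}}\Big)^d .$$

Since $K<2^{M/16}\le2^d$, we have $(Kd)^{1/d}\le3$. With (12) it follows that

$$K\ge\frac{\sqrt{bd}}{18e\,\delta_1}>\frac{D}{600\,\delta_1},$$

a contradiction. $\blacksquare$

For $\delta_1>D/600$, Theorem 1 already gives separation in an interval of constant size. Thus, for $\delta=0$ and $M\ge4$, the interval (6) has the optimal worst-case order whenever $\delta_1\ge D\,2^{-M/16}$.

If also $N^2\le m\le2^N$, the examples satisfy $D\ge|y|_{\max}\sqrt{\frac12\ln2m}$. The factor $\sqrt{\ln 2m}$ in (9) therefore cannot be removed.

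## 6. EXAMPLE: BOOLEAN PATTERNS

Let all components of the patterns be $\pm1$. For $\delta=0$, the bound (7) has the order $N^2/\delta_1^2$ of [18, Eq. (27)]. Table 1 compares the intervals, and Table 2 gives numerical values from Theorem 2.

**Table 1.** Order of the sufficient value of $w_g\delta_1$.

| number of patterns | bound (1) | Theorem 1 |
|---|---|---|
| $m\le N$ | $N$ | $\sqrt m$ |
| $m$ proportional to $N$ | $N$ | $\sqrt N$ |
| $m=N^c$, fixed $c>1$ | $N$ | $\sqrt{N\ln N}$ |
| $m$ exponential in $N$ | $N$ | $N$ |

**Table 2.** Bounds for $w_g\delta_1$ when $m=2N$.

| $N$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| bound (1) | 500 | 5000 | 50000 | 500000 |
| bound (9), rounded up | 365 | 1303 | 4543 | 15596 |

The order improves whenever $\ln m=o(N)$. For complete truth tables it stays the same.

A sharper analysis of the algorithm of [18], with its arbitrary initial vector, could not give this improvement. Take $N$ odd and the two patterns $(1,1,\dots,1)$ and $(1,-1,\dots,-1)$. They are $1$-separable. Let $1\le w_g\le(N-1)/2$. Clipped error correction with factor 1 then alternates forever between

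$$(w_g,-1,\dots,-1,0,\dots,0)\quad\text{and}\quad(w_g,0,\dots,0,1,\dots,1),$$

where each group has $(N-1)/2$ entries. For the same two patterns, Theorem 1 gives an interval independent of $N$.

## 7. SUMMARY

For a stored finite set of $\delta_1$-separable patterns with components in $[-1,1]$, randomized error correction succeeds in an integer weight interval of order $D/\delta_1$ (6). It needs three further bits per weight and a fixed number of scalar registers. The expected number of corrections keeps the order $N^2/\delta_1^2$ (7), although each correction requires more computation. Apart from exponentially small margins, no smaller order of the interval guarantees the existence of a solution (11). In that range the worst-case numbers of bits per weight for polynomial-time training and for holding an integer solution differ only by an additive constant, the scalar registers aside. For real patterns with gap $2\hat\Delta$, the bound $6\sqrt{\ln2m}\,|x|_{\max}/\hat\Delta$ on the weights is sufficient (10).
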